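# Exact Equilibrium of Large Soft-Committee Machines at Every Training Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs learning of a noiseless rule by a soft-committee machine with many hidden units is analysed rigorously. The replica symmetric free energy of Ahr, Biehl and Urbanczik is shown to be exact at every positive temperature and for every number of examples per weight. Neither replica symmetry nor site symmetry is assumed. Students are only required to have a bounded Gram matrix and no strongly anticorrelated hidden units. The generalization error stays on a plateau up to a single critical size of the training set, where it drops by at least 24%. On the unspecialized branch, in contrast, the replica symmetric description is shown to fail.

&nbsp;

The equilibrium theory of learning regards the training error as an energy and asks what a typical network at a given temperature has learned. For layered networks, its characteristic prediction is a transition at which the hidden units begin to imitate individual units of the rule [2]. Ahr, Biehl and Urbanczik [1] calculated this transition for the soft-committee machine with many hidden units, at arbitrary training temperature. Their calculation rests on the replica method, on replica symmetry, and on a site symmetric form of all overlap matrices. Recent work carries such calculations over to other activations and to extensive widths [3–5].

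Proofs have been given in other settings. They cover Bayes-optimal learning with a fixed number of hidden units [6], mismatched linear regression [7] and, through Parisi-type formulas, the perceptron [8,9]. The problem of [1] is not convex. Nor is it Bayes-optimal, since the temperature is positive while the examples are noiseless, so no general principle guarantees replica symmetry. To our knowledge the free energy of [1] has not been proved.

In this paper we prove it, for all temperatures and all sizes of the training set. A variational principle selects the equilibrium saddle point and gives quantitative information on the transition. We also show that replica symmetry breaks down among unspecialized students, a possibility raised in [1].

The two bounds on the free energy are in the spirit of Guerra and of Aizenman, Sims and Starr [14], and they rely on Panchenko's ultrametricity and synchronization theorems [10,11]. The matrix functional which appears is of the Crisanti–Sommers type studied in [12,13]; related convexity properties are used in [9,13]. Reductions of matrix order parameters are known for convex spin glasses [18]. Our covariance is not convex, and we use a different argument.

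Teacher and student have the outputs
$$\tau(\xi)=\frac1{\sqrt K}\sum_{j=1}^K g(B_j\cdot\xi),\qquad \sigma(\xi)=\frac1{\sqrt K}\sum_{j=1}^K g(J_j\cdot\xi),\qquad g(x)=\operatorname{erf}(x/\sqrt2).\tag1$$
The weights are unit vectors in $\mathbb R^N$, collected in $N\times K$ matrices $B$ and $J$, with $B^\top B=I$. We write $Q=J^\top J$ and $R=J^\top B$. The $P=\alpha NK$ inputs are independent standard Gaussian vectors, and the generalization error is $\epsilon_g=\frac12\mathbb E_\xi(\sigma-\tau)^2$. With $\mu$ the uniform probability measure on the product of spheres, set
$$Z=\int_\Omega d\mu(J)\exp\Big[-\frac\beta2\sum_{\nu=1}^P\big(\sigma(\xi^\nu)-\tau(\xi^\nu)\big)^2\Big],\qquad \phi=\frac{2\,\mathbb E\ln Z}{NK}=-\frac{2\beta F}{NK}.\tag2$$
The students range over
$$\Omega=\{J:\ \|Q\|_{\rm op}\le\Lambda,\quad Q_{ij}\ge-\varepsilon_K\text{ for all }i\ne j\},\tag3$$
where the constant $\Lambda>1$ and the sequence $0<\varepsilon_K\to0$ are arbitrary.

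Condition (3) is all that remains of the ansatz of [1], in which the off-diagonal $Q_{ij}$ are equal and of order $1/K$. It does not involve the teacher or the overlaps between replicas, and $\mu(\Omega)\to1$ as $N\to\infty$. We do not remove it: without (3), our proof gives only the lower bound on $\phi$.

Limits are taken as $N\to\infty$ first and then $K\to\infty$. Convergence means that the iterated upper and lower limits agree.

Let $c=\frac13-\frac1\pi$, $t=1/(\beta c)$, $h(x)=-x-\ln(1-x)$, and
$$\psi(q)=\frac{\arcsin(q/2)-q/2}{\pi/6-1/2}=\sum_{p=3,5,\dots}\psi_pq^p,\qquad\psi_p>0,\quad\psi(1)=1.\tag4$$
For $0\le\Delta^2\le\delta<1$, $\Delta\ge0$, put $D_\delta=t+1-\psi(\delta)$ and
$$S(\Delta,\delta)=\frac{\delta-\Delta^2}{1-\delta}+\ln(1-\delta)-\alpha\left[\frac{1-2\psi(\Delta)+\psi(\delta)}{D_\delta}+\ln\frac{D_\delta}t\right].\tag5$$
This is $-2\beta F/(NK)$ as given in [1], after inserting the values $\widehat C=0$, $\widehat p=1-\delta$, $\widehat S=1-\Delta$ found there. Define
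$$\Phi(\delta)=\min_{\delta\le\Delta\le\sqrt\delta}S(\Delta,\delta),\qquad\Phi^*=\max_{0\le\delta<1}\Phi(\delta).\tag6$$
The minimizer $\Delta_\delta$ is unique because $S$ is strictly convex in $\Delta^2$. The maximum exists because $S(\delta,\delta)\to-\infty$ as $\delta\to1$.

**Theorem.** *Let $0<\alpha,\beta<\infty$.*

*(i) The free energy converges:*
$$\phi\ \to\ \Phi^*=\max_{0\le\Delta<1}\ \min_{\Delta^2\le\delta<1}S(\Delta,\delta).$$

*(ii) Under the averaged Gibbs measure, the distance from $\epsilon_g$ to the set $\{c(1-\psi(\Delta_\delta)):\Phi(\delta)=\Phi^*\}$ tends to zero in probability.*

*(iii) There is a critical value $\alpha_c(\beta)\in(1,\infty)$. For $\alpha<\alpha_c$ the only maximizer of $\Phi$ is $\delta=0$, so $\epsilon_g\to c$. For $\alpha>\alpha_c$ every maximizer has $\delta>0.55$ and $\Delta_\delta>0.64$, so the limiting errors are below $0.76\,c$. As $\beta\to\infty$, $\alpha_c\to1$, and the limiting errors tend to zero for each $\alpha>1$.*

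We first prepare two probabilistic tools and then derive matching bounds on $\phi$. Three finite-dimensional lemmas are proved in the Appendix.

For a $K\times K$ matrix write $\Psi(M)=K^{-1}\sum_{i,j}\psi(M_{ij})$. By the arcsine formula [16], the centered residuals $(\sigma-\tau)/\sqrt c$ have covariance
$$C(J,J')=1+\Psi(J^\top J')-\Psi(J^\top B)-\Psi(J'^\top B)+\frac{(J-B)\mathbf 1\cdot(J'-B)\mathbf 1}{\pi cK},\tag7$$
where $\mathbf 1$ is the vector of ones. On $\Omega$ their gradients in $\xi$ are bounded and their Hessians have operator norm $O(K^{-1/2})$.

By Jensen's inequality, adding an example lowers $\ln Z$ by at most the Gibbs average of its energy, which has bounded second moment. Hence $\phi$ is Lipschitz in $\alpha$, and we may take $\alpha K$ to be an integer. The Efron–Stein inequality also gives $\operatorname{Var}\ln Z=O(P)$. Both statements hold on any subset of $\Omega$ of positive measure.

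**Lemma 1.** *In (2), integrate against any probability measure on $\Omega$. Replace the residuals by independent centered Gaussian processes whose covariance is uniformly within $\eta$ of $C$. The change in $\phi$ tends to zero as $K\to\infty$ and $\eta\to0$, uniformly in $N$ and in the measure.*

*Proof.* We use the second order Poincaré argument [17]. For finitely many residuals $f_a$, put $T_a=\int_0^1\mathbb E_{\xi'}\nabla f_a(v\xi+\sqrt{1-v^2}\,\xi')\,dv$. Gaussian integration by parts gives $\mathbb E[f_aF]=\mathbb E[T_a\cdot\nabla F]$ for smooth $F$. The variable $T_a\cdot\nabla f_b$ has mean $\mathbb Ef_af_b$ and gradient $O(K^{-1/2})$, hence variance $O(1/K)$. By Gaussian interpolation, expectations of smooth test functions of $(f_a)$ change by $O(K^{-1/2}+\eta)$ under the replacement.

Now replace one example at a time. Its contribution is $\mathbb E\ln Y$, where $Y=\langle\exp(-f^2/2t)\rangle\in(0,1]$ and $\langle\cdot\rangle$ is the Gibbs average without that example. Each moment of $Y$ changes by $O(K^{-1/2}+\eta)$, and $\ln Y$ has bounded second moment. Truncating the logarithm and approximating it by polynomials proves the claim. ∎

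A *path* is a finite sequence of symmetric matrices $0\preceq M_1\preceq\dots\preceq M_n$. A bar denotes the average over its $n$ steps, and scalars are identified with multiples of $I$. For a number $A$ with $M_n\prec A$, define $\mathsf D_l=A-\frac lnM_l-\frac1n\sum_{k>l}M_k$ and
$$L_A(M)=\operatorname{tr}(\mathsf D_1^{-1}M_1)+\sum_{l<n}\frac nl\ln\frac{\det\mathsf D_l}{\det\mathsf D_{l+1}}+\ln\det\mathsf D_n.\tag8$$
For a scalar path $Y$ and any $y\in[Y_n,A)$, this reads
$$L_A(Y)=\int_0^y\frac{dx}{A-\overline{\max(x,Y)}}+\ln(A-y).\tag9$$

Consider configurations which each carry a fixed number of vectors in a Hilbert space. Let $M$ denote the overlap matrix of two configurations, and suppose the self-overlap is constant. Let $X$ be a centered Gaussian process with values in $\mathbb R^d$ and covariance $F(M)$. Here $F$ is continuous, preserves the order of positive semidefinite matrices, and maps the self-overlap to a number $v$. We assign *values* to two kinds of factors:

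- $\exp(-|X|^2/2\theta)$ has the value $d\ln\theta-L_{\theta+v}(F(M))$ on the path $M$;
- $\exp X$, with $d=1$, has the value $v-\overline{F(M)}$.

The value of a product of independent factors is the sum of their values.

**Lemma 2.** *Take two finite products of factors, with values $\mathcal V$ and $\mathcal V'$. Let $\mathcal Z$ and $\mathcal Z'$ be the integrals, against one probability measure, of $N$ independent copies of each. Then*
$$2\,\mathbb E\ln\mathcal Z-2\,\mathbb E\ln\mathcal Z'\ge N\inf_M[\mathcal V(M)-\mathcal V'(M)]-o(N),$$
*where the infimum is over paths bounded by the self-overlap.*

*Proof.* We use the following result of Panchenko ([10, Section 5], with [11, Chapters 2–3]). There is an independent Gaussian perturbation of the Hamiltonian, of variance $O(N^{2/3})$ and depending on auxiliary random parameters, with this property. If the perturbed log partition function has variance $O(N)$, the matrix Ghirlanda–Guerra identities hold asymptotically on average over the parameters. Any limiting overlap array satisfying these identities is a limit of arrays of Ruelle cascades whose overlaps form a path.

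The perturbation changes both free energies by $o(N)$. Exchange the $N$ copies one at a time. The variance condition holds uniformly over the steps, by the Efron–Stein and Gaussian Poincaré inequalities. The increment at a step is a difference of two terms $2\mathbb E\ln\langle\text{product}\rangle$, taken under the same Gibbs measure without that copy. These are bounded continuous functionals of the law of the overlap array, by the moment argument of Lemma 1.

On a cascade with parameters $x_l=l/n$, these terms equal the values defined above. Indeed, for $z\sim\mathcal N(0,\Sigma)$ and $\mathsf D'=\mathsf D+x\Sigma$,
$$-\frac2x\ln\mathbb E\exp\Big[-\frac x2(y+z)^\top\mathsf D^{-1}(y+z)\Big]=\frac1x\ln\frac{\det\mathsf D'}{\det\mathsf D}+y^\top\mathsf D'^{-1}y,$$
so the cascade recursion produces (8). For $\exp X$ it produces $v-\overline{F(M)}$.

Suppose that, along some sequence of steps, the increment averaged over the parameters stayed below $\inf(\mathcal V-\mathcal V')$ by a fixed amount. Since increments are bounded, we could choose parameters which keep half this deficit and for which the identities hold in the limit. This contradicts the cascade computation. Summing the increments proves the lemma. ∎

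We turn to the upper bound. Divide $\Omega$ into finitely many shells $\Sigma=\{\rho-\eta\le C(J,J)\le\rho\}$, and let $\phi_\rho$ be the restriction of (2) to a shell. Note that $\epsilon_g=\frac c2C(J,J)$. By concentration it suffices to bound each $\phi_\rho$. We omit errors which vanish as $N\to\infty$, $K\to\infty$ and $\eta\to0$.

Let $X$ be a Gaussian process with covariance $C$, plus $\sqrt{\rho-C(J,J)}$ times one independent standard Gaussian. It has constant variance $\rho$, and by Lemma 1 it may replace the residuals. Put $A=t+\rho$. For any $D\in(0,A]$, set $r=A/D-1$ and $s=\alpha r/D$. Jensen's inequality in (9), and the convexity of $x\mapsto A/x+\ln x$ on $(0,A]$, give
$$L_A(Y)\ge\frac{A}{A-\bar Y}-1+\ln(A-\bar Y)\ge2r+\ln D-\frac rD(t+\rho-\bar Y).$$
Apply Lemma 2, with the covariance of $X$ as the overlap, to exchange $\alpha K$ examples for one factor $\exp(\sqrt{sK}X)$. This yields
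$$\phi_\rho\le-\alpha\Big[2r+\ln\frac Dt\Big]+st+\frac2{NK}\mathbb E\ln\int_\Sigma\exp\big(\sqrt{sNK}\,X\big)\,d\mu.\tag{10}$$

By (7), $X$ is the sum of $K^{-1/2}\sum_j[H(J_j)-H(B_j)]$, where $H$ has covariance $\psi(v\cdot v')$, and a process with expected supremum $O(\sqrt N)$. The latter contributes $O(K^{-1/2})$ to (10), and the terms $H(B_j)$ have mean zero.

Condition (3) implies $\Psi(Q)\ge1-\Lambda\varepsilon_K$. Hence $\rho-2+2\Psi(R)\ge-\Lambda\varepsilon_K$ on the shell. For $\lambda\ge0$ we may therefore add $\frac12NK\lambda[\rho-2+2\Psi(R)]$ to the exponent and then drop all constraints. The integral factorizes over hidden units, and the last term of (10) is at most
$$\lambda(\rho-2)+\frac2N\mathbb E\ln\int\exp\Big[\sqrt{sN}H(v)+\lambda N\sum_i\psi(v\cdot B_i)\Big]dv.$$

We use the replica symmetric bound for spherical spin glasses [15]. For a covariance $N\zeta(v\cdot v')$ with nonnegative Taylor coefficients, the limit of $\frac2N\mathbb E\ln Z$ is at most $\zeta(1)-\zeta(m)+\frac m{1-m}+\ln(1-m)$, for every $m\in[0,1)$.

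Fix the projection of $v$ on the span of $B$, and let $\Delta$ be its length. Then $\sum_i\psi(v\cdot B_i)\le\psi(\Delta)$, the slice contributes the entropy $\ln(1-\Delta^2)$, and on the slice $\zeta(m)=s\psi(\Delta^2+(1-\Delta^2)m)$. A finite net of projections and Gaussian concentration bound the single-unit term by $s+\max_\Delta\min_{\delta\ge\Delta^2}G$, where
$$G(\Delta,\delta)=2\lambda\psi(\Delta)-s\psi(\delta)+\frac{\delta-\Delta^2}{1-\delta}+\ln(1-\delta),\qquad\Gamma(\delta)=\min_{\delta\le\Delta\le\sqrt\delta}G(\Delta,\delta).\tag{11}$$
The minimizing $\Delta$ moves continuously from $0$ to $1$ with $\delta$. Thus $\max_\Delta\min_\delta G\le\max\Gamma$, and in the same way $\max_\Delta\min_\delta S\le\Phi^*$. We arrive at
$$\phi_\rho\le U:=-\alpha\Big[2r+\ln\frac Dt\Big]+s(1+t)+\lambda(\rho-2)+\max_\delta\Gamma(\delta).\tag{12}$$

Put $r_\delta=[1-2\psi(\Delta_\delta)+\psi(\delta)]/D_\delta$. Since $\delta\le\Delta_\delta\le\sqrt\delta$, we have $0\le r_\delta\le r_0=1/(1+t)$.

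**Lemma 3.** *Let $0\le s\le\lambda$. Then $\Gamma$ has at most one positive maximizer. Such a maximizer exceeds $0.55$ and, with its minimizing $\Delta$, satisfies*
$$\lambda\psi'(\Delta)(1-\delta)=\Delta,\qquad s\psi'(\delta)(1-\delta)^2=\delta-\Delta^2.\tag{13}$$
*Every positive maximizer of $\Phi$ exceeds $0.55$ and satisfies (13) with $\lambda=\alpha/D_\delta$ and $s=\lambda r_\delta$.*

To choose the parameters in (12), regard $\lambda>0$ and $r\in[0,1]$ as free, and put $D=\alpha/\lambda$, $s=\lambda r$, $A=(1+r)D$. Then $U=\max_\delta U_\delta$ with
$$U_\delta=\alpha[1-r-\ln(D/t)]+s(1+t)-\lambda(2+t)+\Gamma(\delta).$$
For fixed $\lambda$, $U_\delta$ is affine in $r$ with slope $\alpha(y_\delta-1)$, where $y_\delta=D_\delta/D$. Inserting $\Delta_\delta$ in (11) gives
$$U_\delta\le\Phi(\delta)+\alpha[\ln y_\delta-(y_\delta-1)]+\alpha(y_\delta-1)(r-r_\delta).\tag{14}$$

For each $\lambda$ choose $r$ to minimize the convex function $U$. The minimizers form an interval which is upper semicontinuous in $\lambda$. Hence $(1+r)\alpha/\lambda$ takes every positive value, and we may arrange that it equals $t+\rho$.

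By optimality of $r$, there is a probability average $[\cdot]$ over the maximizers of $\Gamma$ such that $([y]-1)(r-r')\le0$ for all $r'\in[0,1]$. By Lemma 3 this average involves at most the point $0$ and one other point. Both $y_\delta$ and $r_\delta$ are largest at $0$, so their covariance is nonnegative. Therefore
$$[(y-1)(r-r_\delta)]=([y]-1)(r-[r_\delta])-\operatorname{Cov}(y,r_\delta)\le0.$$
Averaging (14) gives $U\le\Phi^*$. Since (12) is continuous in $\rho$, finitely many parameter choices cover all shells to any prescribed accuracy. This proves the upper bound.

For part (ii) we need the cases of equality. If $U=\Phi^*$, some $\delta$ maximizes both $\Gamma$ and $\Phi$ and has $y_\delta=1$. If $\delta>0$, then (13) forces $r=r_\delta$, that is, $\rho=2-2\psi(\Delta_\delta)$. If $\delta=0$, then $D=1+t$ and $\max\Gamma=0$, and (12) can be strictly improved unless $\rho=2$:

- For $\rho>2$, decrease $\lambda$ alone.
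- For $\rho<2$ we have $s<\lambda$. Decrease $D$ slightly at fixed $A$, so that $s$ increases by a small $\varepsilon$. The sum of the first two terms of (12) is stationary at $D=1+t$ and changes by $O(\varepsilon^2)$. Increase $\lambda$ by $\varepsilon\psi(0.55)/2$. Then $\Gamma$ has not increased on $[0.55,1)$, so $\max\Gamma=0$ by Lemma 3. Thus $U$ has decreased to first order.

Shells away from the set in (ii) therefore have $\phi_\rho<\Phi^*$. Once the lower bound is established, concentration gives (ii).

For the lower bound fix $\Delta\in[0,1)$, and put $a=1-\Delta^2$ and $\Pi=\mathbf 1\mathbf 1^\top/K$. Restrict $(Q,R)$ to a small neighbourhood of
$$Q=I,\qquad R=\Delta(I-\Pi)+(1-1/K)\Pi.$$
These students lie in $\Omega$. The density of $(Q,R)$ is proportional to $\det(Q-RR^\top)^{(N-2K-1)/2}$ (cf. [1, Appendix]), so the restriction contributes $\ln a+o(1)$ to $\phi$. Given $(Q,R)$, we have $J=BR^\top+O(Q-RR^\top)^{1/2}$. Here $O$ is a uniform orthonormal $K$-frame in the orthogonal complement of $B$, which has dimension $N'=N-K$. By Jensen's inequality it suffices to treat each $(Q,R)$ separately.

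Let $M=O^\top O'$. At the center of the neighbourhood, $J^\top J'$ differs from $\Delta^2+aM$ by a matrix of bounded rank and norm. This changes $\Psi$ by $O(K^{-1/2})$, and the last term of (7) is $O(1/K)$. By Lemma 1 we may use Gaussian residuals with covariance
$$Y(M)=1-2\psi(\Delta)+\Psi(\Delta^2+aM).\tag{15}$$
It preserves the matrix order by the Schur product theorem. From now on $A=t+2-2\psi(\Delta)$.

We compare this system with a linear one,
$$Z_0=\int dO\prod_{\nu=1}^{N'}\exp(-|O^\top z^\nu|^2/2\theta),$$
where the $z^\nu$ are standard Gaussian vectors. Its moments are
$$\mathbb EZ_0=\Big(\frac\theta{1+\theta}\Big)^{KN'/2},\qquad\frac{\mathbb EZ_0^2}{(\mathbb EZ_0)^2}=\mathbb E\det\Big(I-\frac{M^\top M}{(1+\theta)^2}\Big)^{-N'/2}.$$
The density of $M$ is $\det(I-M^\top M)^{(N'-2K-1)/2}$ times a polynomially bounded constant, so the ratio is polynomially bounded in $N$. By the Paley–Zygmund inequality, $Z_0\ge\frac12\mathbb EZ_0$ with at least inverse polynomial probability.

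The mean energy is at most $-\ln Z_0$, which gives $|\nabla_z\ln Z_0|^2\le-(2/\theta)\ln Z_0$. Thus $\sqrt{-\ln Z_0}$ is Lipschitz, uniformly in $N$. Gaussian concentration now yields $\mathbb E\ln Z_0=\ln\mathbb EZ_0-o(N)$.

Use Lemma 2 to exchange each linear factor for $\alpha K$ examples; the $\alpha K^2$ remaining examples are negligible. By scaling, $L_{1+\theta}(M)=K\ln(1+\theta)+L_1(M/(1+\theta))$. Replacing $M$ by $M/(1+\theta)$ changes $L_A(Y(M))$ by $O(\theta)$, uniformly over paths. Letting $\theta\to0$ gives
$$\phi\ge\inf_{M_n\prec I}\mathcal P_K(M)-o(1),\qquad\mathcal P_K(M)=\ln a+\frac1KL_1(M)-\alpha[L_A(Y(M))-\ln t].\tag{16}$$

This infimum allows any number of steps of replica symmetry breaking, and arbitrary overlaps between different hidden units of different replicas. The next two lemmas remove both. By $\mathcal P_1$ we mean the same functional for $1\times1$ matrices.

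**Lemma 4.** *For every $K$ and $\Delta$, $\inf\mathcal P_K\ge\inf\mathcal P_1$.*

**Lemma 5.** *If $\delta$ maximizes $\Phi$ and $\Delta=\Delta_\delta$, then $\inf\mathcal P_1=\Phi^*$.*

Together with (16) they give the lower bound. On constant paths $\mathcal P_1$ takes the values $S(\Delta,\delta')$, so Lemma 5 also gives $\max_\Delta\min_\delta S\ge\Phi^*$. Parts (i) and (ii) are proved.

For part (iii), note that the coefficient of $\alpha$ in $S(\Delta,\delta)-S(0,0)$ is positive when $0<\delta\le\Delta$. Hence $\Phi(\delta)-\Phi(0)$ increases strictly to infinity with $\alpha$, for each $\delta>0$. This gives a single finite threshold $\alpha_c$.

The proof of Lemma 5 shows that a positive maximizer has $\Delta_\delta>0.64$ and can exist only if $\alpha>1$. Also $\psi(0.64)>0.24$. By Lemma 3 and compactness there is a positive maximizer at $\alpha_c$, so $\alpha_c>1$.

Finally, consider
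$$\Theta(q)=-h(q)-\alpha\ln\Big(1-\frac{\psi(q)}{1+t}\Big).$$
At a positive critical point $q$ of $\Theta$ we have $\alpha\psi'(q)/D_q=q/(1-q)$, which says that $\Delta_q=q$. There $\Phi(q)-\Phi(0)=\Theta(q)+\alpha t(1/D_q-1/D_0)$. Therefore
$$\Phi^*-\Phi(0)\ge\max\Theta.\tag{17}$$
For $\alpha>1$ the right side diverges as $t\to0$. On compact subsets of $[0,1)$, $\Phi-\Phi(0)$ stays bounded. So $\alpha_c\to1$ and the maximizers tend to $1$. This completes the proof of the theorem.

Replica symmetry does not extend to all states. Let $\phi^0$ be (2) restricted to the unspecialized students, those with $|R_{ij}|\le2/K$ for all $i,j$. Its replica symmetric value is $\min_\delta S(0,\delta)$. Let $\alpha_1$ be the largest $\alpha$ for which this minimum is attained at $\delta=0$, and put
$$\alpha_0=\inf_{0<q<1}\frac{h(q)}{\psi(q)/(1+t)^2+h\big(\psi(q)/(1+t)\big)}.$$

**Proposition.** *For $\alpha\le\alpha_0$, $\phi^0\to S(0,0)$. For all $\alpha$ in a neighbourhood of $\alpha_1$, $\limsup\phi^0<\min_\delta S(0,\delta)$.*

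*Proof.* Only shells with $\rho\ge2-o(1)$ occur. Take $D=D_\delta$ in (10), factorize, and apply the bound of [15] on the whole sphere with $m=\delta$. This gives $\limsup\phi^0\le S(0,\delta)$ for every $\delta$. The lower bound (16) with $\Delta=0$ uses only unspecialized students. Lemma 4 and criterion (22) below, at $\delta=0$, give the first claim.

Write $S(0,\delta)-S(0,0)=S_1(\delta)-\alpha S_2(\delta)$. Both terms are positive on $(0,1)$, and $S_1/S_2$ diverges at both ends. So at $\alpha_1$ there is a second minimizer $\delta_1>0$. The derivative
$$\partial_tS(0,\delta)=-\alpha\big[2/D_\delta-(2+t)/D_\delta^2-1/t\big]$$
is strictly monotone in $\delta$. But $\limsup\phi^0$ is convex in $\beta$, so it cannot touch from below two smooth functions with different slopes at the same point. The inequality is therefore strict at $\alpha_1$, and by continuity it is strict nearby. ∎

For $\beta=100$, numerical evaluation gives $\alpha_0\approx3.5$ and $\alpha_1\approx6.5$.

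To summarize, the replica symmetric, site symmetric free energy of the large soft-committee machine is exact in the ensemble (3), at all temperatures and for all sizes of the training set. The onset of specialization is always discontinuous, and it tends to one example per weight at low temperature. Replica symmetry does fail on the unspecialized branch, but this never affects the equilibrium. It remains open whether (3) can be dropped, and whether the unspecialized branch leaves its replica symmetric value exactly at $\alpha_0$.

## Appendix

Throughout, $E=1-\delta$, $z=\Delta^2$ and $b=\delta-z$. Put $p(q)=q\psi'/\psi$ and $k(q)=q\psi''/\psi'$. The function $p$ is increasing, and
$$p(q)\ge3+\tfrac9{40}q^2,\qquad2+\tfrac38q^2\le k(q)\le2+\tfrac12q^2.\tag{18}$$
The first bound follows term by term from $\psi_{j+2}/\psi_j=j^2/[4(j+1)(j+2)]$. For the others, $k=(1-q^2/4)^{-1}+(1-q^2/4)^{-1/2}$ is a series in $q^2$ with positive coefficients, and $k(1)<2.5$.

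*Proof of Lemma 3.* The partial derivatives of $G$ are
$$G_z=\lambda\psi'(\Delta)/\Delta-1/E,\qquad G_\delta=b/E^2-s\psi'(\delta).$$
Those of $S$ at $(\Delta_\delta,\delta)$ are the same, with $\lambda=\alpha/D_\delta$ and $s=\lambda r_\delta$. If $G_z>0$ at the minimizing $\Delta$, then $\Delta=\delta$, and the minimum has derivative $(\lambda-s)\psi'(\delta)+\delta G_z>0$. If $G_z<0$, then $z=\delta$, and the derivative is $G_z-s\psi'(\delta)<0$. So a positive maximizer of $\Gamma$ or $\Phi$ satisfies (13).

In both cases $G\ge0$ there. For $\Gamma$ this holds because $\Gamma(0)=0$. For $\Phi$, use $\alpha\ln(D_0/D_\delta)\le\lambda\psi(\delta)$ and $r_\delta\le1/(1+t)$:
$$0\le S(\Delta,\delta)-S(0,0)\le\lambda\Big[2\psi(\Delta)-\frac{\psi(\delta)}{1+t}\Big]+\frac bE+\ln E\le G.$$
On the other hand, (13) and $p(\Delta)\ge p(\delta)$ give
$$G\le\frac1{p(\delta)}\Big[\frac{2(\delta-b)}E-\frac{b\delta}{E^2}\Big]+\frac bE+\ln E.$$
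This bound is affine in $b\in[0,\delta E]$. It is negative at both endpoints provided that
$$\big(3+\tfrac9{40}\delta^2\big)\frac{-E\ln E}\delta>2,\qquad\frac{3Eh(\delta)}{\delta^2}>1.$$
Both left sides decrease in $\delta$, as one sees from $-E\ln E/\delta=1-\frac\delta2-\frac{\delta^2}6-\cdots$ and $Eh/\delta^2=\frac12-\frac\delta6-\frac{\delta^2}{12}-\cdots$. At $0.55$ they exceed $2.004$ and $1.1$. Hence $\delta>0.55$.

For uniqueness, let $\Delta(\delta)$ solve the first equation of (13); it increases with $\delta$. By (18), $E\psi'(\delta)/\delta$ decreases on $[0.55,1)$. So the $\delta\ge0.55$ with $\delta\le\Delta(\delta)\le1$ form an interval. Every positive maximizer is a zero, in this interval, of $\mathcal N(\delta)=\delta-\Delta(\delta)^2-s\psi'(\delta)E^2$. At any such zero, $b\in[0,\delta E]$ and
$$-E\mathcal N'=\frac{2z}{k(\Delta)-1}-E-2b+\frac{k(\delta)bE}\delta\ \ge\ \frac{4z}{2+z}-E-2b+\big(2+\tfrac38\delta^2\big)\frac{bE}\delta.$$
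The right side is concave in $b$, and it is positive at $b=0$. At $b=\delta E$ it equals
$$\frac{4\delta^2}{2+\delta^2}-E(4\delta-1)+\tfrac38\delta^2E^2.$$
This exceeds $0.008$ at $0.55$, and its derivative on $[0.55,1]$ is at least $0.97-0.6-0.19>0$. Thus $\mathcal N'<0$ at every zero, and there is at most one. ∎

*Proof of Lemma 4.* We first record the derivatives of (8). The gradient $H_l=n\,\partial L/\partial M_l$ satisfies
$$H_1=\mathsf D_1^{-1}M_1\mathsf D_1^{-1},\qquad H_{l+1}-H_l=\tfrac nl(\mathsf D_{l+1}^{-1}-\mathsf D_l^{-1}),\tag{19}$$
so it is again a path. Let $\|m\|_l^2=\operatorname{tr}(\mathsf D_l^{-1}m\,\mathsf D_l^{-1}m)$, which increases with $l$. For a direction $(m_l)$ put $s_l=\sum_{k\ge l}m_k$. Differentiating twice and using the identity
$$\frac{\|lm_l+s_{l+1}\|^2}{l(l-1)}=\|m_l\|^2+\frac{\|s_l\|^2}{l-1}-\frac{\|s_{l+1}\|^2}l,$$
we obtain
$$nL''=\sum_l\|m_l\|_l^2+\sum_{l\ge2}\frac{\|s_l\|_l^2-\|s_l\|_{l-1}^2}{l-1}+\frac2n\operatorname{tr}(s_1\mathsf D_1^{-1}s_1H_1)\ \ge\ \sum_l\|m_l\|_l^2.\tag{20}$$
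So $L_A$ is strictly convex on paths. For $A=1$ we have $\mathsf D_l\preceq I-M_l$, and integrating (20) from $0$ gives $nL_1(M)\ge\sum_l\operatorname{tr}h(M_l)$. In particular $L_1$ diverges when an eigenvalue of $M_n$ tends to $1$.

Every strictly increasing path $0\prec H_1\prec\dots\prec H_n$ is the gradient of $nL_1$ at an interior path $0\prec M_1\prec\dots\prec M_n\prec I$. To see this, put $G_l=\sum_{k<l}\frac kn(H_{k+1}-H_k)$ and minimize over $X\succ0$ the coercive function
$$\operatorname{tr}X+\operatorname{tr}(H_1X^{-1})+\sum_{l<n}\frac nl\ln\frac{\det(X+G_{l+1})}{\det(X+G_l)}-\ln\det(X+G_n).$$
At a minimizer set $\mathsf D_l=(X+G_l)^{-1}$, $M_1=\mathsf D_1H_1\mathsf D_1$ and $M_{l+1}-M_l=\frac nl(\mathsf D_l-\mathsf D_{l+1})$. Stationarity says that $\mathsf D_n=I-M_n$. Hence these are the matrices of (8), and (19) holds. By (20), $M$ is unique and depends smoothly on $H$.

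Next we treat quadratic functionals. Let $W$ be a path, let $0\prec\ell_1\prec\dots\prec\ell_n$ be diagonal, and write $\circ$ for the entrywise product. We claim that
$$\mathcal F(M)=nL_1(M)-\sum_l\operatorname{tr}\big[\tfrac12(W_l\circ M_l)M_l+\ell_lM_l\big]$$
attains its minimum at a diagonal path.

Let $T(M)$ be the interior path with gradient $W\circ M+\ell$. The smooth map $T$ sends the compact convex set of paths bounded by $I$ into its interior. A minimizer of $\mathcal F$ exists. By its first order condition and the convexity of $L_1$, it is a fixed point of $T$.

At any fixed point put $X_l=M_l-M_{l-1}\succ0$, with $M_0=H_0=0$. Equation (19), the operator convexity of the inverse and the Schur product theorem give
$$\mathsf D_l^{-1}X_l\mathsf D_l^{-1}\succeq H_l-H_{l-1}\succ W_l\circ X_l.$$
The order preserving linear map $m\mapsto\mathsf D_l(W_l\circ m)\mathsf D_l$ thus sends $X_l$ strictly below itself, so its spectral radius is less than $1$. It is self-adjoint for $\|\cdot\|_l$, whence $\operatorname{tr}[(W_l\circ m)m]<\|m\|_l^2$ for $m\ne0$.

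By (20), $\mathcal F''$ is positive definite at every fixed point. So $I-T'=(nL_1'')^{-1}\mathcal F''$ has positive determinant, and every fixed point has index $+1$. The indices sum to $1$ by Brouwer degree theory, so the fixed point is unique. It is then invariant under conjugation by diagonal sign matrices, and hence diagonal. This proves the claim.

Now fix any path $M$. Put $\zeta(x)=\psi(\Delta^2+ax)$ and $f(x)=\psi(ax)/x^2$. Checking each monomial shows that
$$\zeta(y)\ge\zeta(x)+\zeta'(x)(y-x)+f(x)(y-x)^2=:\zeta_x(y)\qquad(0\le x,y\le1).$$
Also $f(x)$ and $\zeta'(x)-2xf(x)$ have nonnegative Taylor coefficients. Define
$$\mathcal T_l(M')=\sum_{i\ne j}f(M_{l,ij})\,M_{ij}'^{\,2}+\sum_i\zeta_{M_{l,ii}}(M'_{ii}).$$
Then $\mathcal T_l(M_l)=K\Psi(\Delta^2+aM_l)$, while $\mathcal T_l(M')\le K\Psi(\Delta^2+aM')$ for diagonal $M'$.

Let $\gamma_l=\alpha n\,\partial L_A/\partial Y_l$, evaluated at $Y(M)$. This sequence is nonnegative and nondecreasing by (19). Up to a constant, $nL_1(M')-\sum_l\gamma_l\mathcal T_l(M'_l)$ has the form $\mathcal F$. Here $W_{l,ij}=2\gamma_lf(M_{l,ij})$ is a path by the Schur product theorem, and $\ell$ is a diagonal path. We make $\ell$ strictly increasing by adding $\varepsilon lI$, and later let $\varepsilon\to0$.

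The claim provides a diagonal path $M'$ at which this functional is no larger than at $M$. The convexity of $L_A$ then gives $\mathcal P_K(M')\le\mathcal P_K(M)$, up to an error vanishing with $\varepsilon$. Finally, $Y(M')$ is the average of the $K$ scalar paths $Y(M'_{ii})$. By convexity once more, $\mathcal P_K(M')\ge K^{-1}\sum_i\mathcal P_1(M'_{ii})$. ∎

*Proof of Lemma 5.* We first derive a criterion analogous to Talagrand's criterion for spherical spin glasses [15]. For a scalar path $m$ put $q_l=z+am_l$. On $[z,1)$ define
$$e(q)=1-\overline{\max(q,q_l)},\qquad d(q)=t+1-\overline{\psi(\max(q,q_l))}.$$
Let $e_0,d_0$ belong to the constant path $q_l=\delta$, and write $V(q)=1-2\psi(\Delta)+\psi(q)\ge0$. By (9),
$$\mathcal P_1-S(\Delta,\delta)=\int_z^1\Big(\frac1e-\frac1{e_0}\Big)dq-\alpha\int\Big(\frac1d-\frac1{d_0}\Big)d\nu,$$
where the measure $\nu$ has an atom $V(z)$ at $z$ and density $\psi'$ on $(z,1)$.

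We have $d=t+\mathcal Ae$, with the positive operator $\mathcal Af(q)=\psi'(q)f(q)+\int_q^1\psi''f$. Set $f=e_0^2/e-e_0$. The Cauchy–Schwarz inequality gives $d_0^2/d\le d_0+\mathcal Af$. Hence
$$\mathcal P_1-S(\Delta,\delta)\ge\mathcal L(f):=\int_z^1\frac f{e_0^2}\,dq-\alpha\int\frac{\mathcal Af}{d_0^2}\,d\nu.$$

The function $e$ is concave, nonincreasing and at most $1-q$. So $f$ is nondecreasing on $[z,\delta]$. On $[\delta,1)$ it is convex, nonnegative and zero near $1$. Consequently $f$ is a positive mixture of the functions $-\mathbf 1_{[z,q']}$ with $q'\le\delta$, and $(q'-\max(q,\delta))_+$ with $q'\ge\delta$.

Write $D=D_\delta$ and $r=r_\delta$. Evaluating $\mathcal L$ on these two families, we see that it suffices to prove
$$\alpha\psi'(q')V(q')/D^2\ge(q'-z)/E^2\qquad(z\le q'\le\delta),\tag{21}$$
$$\alpha[rx+h(x)]\le\frac bE\,y+h(y),\qquad x=\frac{\psi(\delta+Ey)-\psi(\delta)}D\qquad(0\le y<1).\tag{22}$$
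If the maximizer is $\delta=0$, then (21) is trivial. Moreover (17) gives $\Theta\le0$, which implies (22) because $r\le1$.

Let now $\delta>0$, so that $E<0.45$. Put
$$u=1-\psi(\delta),\quad w=\frac uD,\quad\chi=\alpha w,\quad\kappa=\frac{E\psi'(\delta)}u,\quad\gamma=1-\kappa,\quad\omega=\frac b{\delta E}\in[0,1].$$
Since $\psi'(q)/q^2$ increases, (13) gives
$$\chi\kappa=\frac{\Delta\psi'(\delta)}{\psi'(\Delta)}\le\frac{\delta^2}\Delta,\qquad\chi\kappa r=\frac bE=\omega\delta.\tag{23}$$
We will show that
$$\chi w\le1,\qquad\chi w\kappa^2+2\chi r\gamma\le1.\tag{24}$$

These two inequalities imply (21) and (22). Indeed, $x/w$ is a power series in $y$ whose nonnegative coefficients sum to $1$, the first being $\kappa$. So $x\le w(\kappa y+\gamma y^2)$ and $E^2\psi''(\delta)/u\le2\gamma$. The difference of the two sides of (21) is convex and vanishes at $\delta$. Its derivative there is at most $(\chi w\kappa^2+2\chi r\gamma-1)/E^2\le0$, which proves (21).

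For (22), use $h(wv)\le w^2h(v)$ and
$$h(y)-h(\kappa y+\gamma y^2)=\ln(1+\gamma y)-\gamma y(1-y)\ge\tfrac12(1-\kappa^2)y^2.$$
The right side of (22) then exceeds the left side by at least
$$(1-\chi w)\big(h(y)-\tfrac12y^2\big)+\tfrac12(1-\chi w\kappa^2-2\chi r\gamma)y^2\ge0.$$

The proof of (24) uses two estimates:
$$\kappa\ge1-\tfrac54E,\qquad1/\alpha\le1-\tfrac35E.\tag{25}$$

For the first, let $\delta$ vary in $[0.55,1]$ and put $\kappa_1=1-\frac54E$. Both $u$ and $E\psi'/\kappa_1$ vanish at $1$, so it suffices that $-(E\psi'/\kappa_1)'\ge\psi'$. This is equivalent to $k(\delta)\le\frac54\delta(1+1/\kappa_1)$. By (18), that follows from $(1+2E)\kappa_1\le\frac54$, which holds for all $E$.

For the second, maximality gives $S(\delta,\delta)\ge S(0,0)$, that is,
$$h(\delta)\le\alpha\int_u^1\frac{v+2t}{(v+t)^2}\,dv\le-\alpha\ln u.$$
It is therefore enough to show $h+\ln u\ge\frac35Eh$ on $[0.55,1)$. The monotonicity of $\psi'(q)/q^2$ gives $\kappa\le3\delta^2/(1+\delta+\delta^2)\le\delta$. So the left side, whose derivative is $(\delta-\kappa)/E$, increases. It exceeds $0.083$ at $0.55$ and $0.103$ at $0.64$.

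On the right, $(Eh)'=\delta-h$ is positive up to $0.79$ and changes sign once. Thus $\frac35Eh<0.083$ on $[0.55,0.64]$, by evaluation at $0.64$. At the maximum $h=\delta$, so everywhere $\frac35Eh\le\frac35\cdot0.79\cdot0.21<0.1$. This proves (25).

Put $c_1=\delta^2(1-\frac35E)$. From (23), (25), $\Delta^2=\delta(1-\omega E)$ and $E<0.45$ we get
$$\chi w=\frac{\chi^2}\alpha\le\frac{\delta c_1}{(1-\omega E)\kappa^2},\qquad\frac{c_1}\kappa\le\delta\Big(1-\frac E6\Big).\tag{26}$$
The convexity of $\psi(\sqrt z)$ gives $2[\psi(\Delta)-\psi(\delta)]\ge E\psi'(\delta)(1-\omega)$, so $r\le w(\gamma+\kappa\omega)$. Inserting this and (26) into $\omega=\chi\kappa r/\delta$ yields $\omega(1-\omega E)\le c_1(\gamma/\kappa+\omega)$. After rearranging and dividing by $E$,
$$\omega\,(2.6-2.2E+0.6E^2-\omega)\le1.25\,(1-E)(1-E/6).$$

The left side is concave in $\omega$. The inequality fails at $\omega=1$, where the left side is $(1-E)(1.6-0.6E)$. It also fails at $\omega=0.7-0.3E$, where the left side exceeds the right by at least $0.08-0.442E+0.7E^2>0$. Hence
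$$\omega<0.7-0.3E.$$
In particular $\Delta^2=\delta(1-\omega E)>0.41$, so $\Delta>0.64$. Also $\alpha>1$ by (25). These are the two facts used in part (iii).

Finally, for $E\le0.45$,
$$(1-E)^2\le(1-0.7E+0.3E^2)(1-1.25E),$$
$$2(0.7-0.3E)(1-E)\le(1-1.25E)(2-1.25E).$$
The first inequality and (26) give $\chi w\le\delta^2/[(1-\omega E)\kappa]\le1$. The second gives $2\omega\delta\le\kappa(1+\kappa)$, and so
$$\chi w\kappa^2+2\chi r\gamma\le\kappa^2+2\omega\delta\gamma/\kappa\le1.$$
This is (24), and the lemma follows. ∎
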